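# A Short Convergence Proof for the Dual Iteration in Hybrid TV-Wavelet Regularization, with Application to MR Image Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Huo & Wen compute the proximity operator of $\lambda_1\mathrm{TV}+\lambda_2\|W\cdot\|_1$, with $W$ an orthogonal wavelet transform, by a dual iteration. Their main theorem asserts that the primal and dual iterates converge to a saddle point whenever the stepsize satisfies $0<\tau<1/(4\lambda_1^2)$. We give a short self-contained proof for this whole range. The iteration map either shortens the vector between two points or leaves it unchanged. Hence a point of least displacement in the closure of an orbit is fixed, and it is the limit of the orbit. The proof needs no prior existence theorem, dual objective function or summation argument. When $\lambda_2>0$ and the inner problems are solved exactly, the same reasoning proves convergence of the associated MR reconstruction scheme.

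**AMS subject classifications:** 65K10, 68U10, 47H09

**Key words:** Total variation, wavelet, proximity operator, nonexpansive map, MR image.

## 1. Introduction

An image $f$ is often recovered from noisy linear measurements by penalising both its total variation (TV) [14] and the $L_1$ norm of its wavelet coefficients, as in the sparse MR model of Lustig *et al.* [12]. Splitting methods for such models repeatedly solve the problem

$$\min_f\ Q(f)\equiv\tfrac12\|f-g\|^2+\lambda_1\mathrm{TV}(f)+\lambda_2\|Wf\|_1, \tag{1.1}$$

where $g$ is a given image, $W$ is orthogonal, $\lambda_1>0$ and $\lambda_2\ge0$.

Using the dual description of TV from Chambolle [4], Fang, Huo & Wen [10] treat (1.1) by alternating a soft-thresholding step with a projection step of size $\tau$. Their main result [10, Theorems 2.2 and 2.3] is that both the primal and the dual iterates converge when $0<\tau<1/(4\lambda_1^2)$, and that the limit is a saddle point. Their proof leaves one step open. An estimate proved for saddle points is applied to a cluster point of the iterates, before that point is known to give a saddle point.

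The theorem is nevertheless true, and can be deduced from general results. Combettes, Dũng & Vũ [6] analyse a scheme containing this iteration by Fenchel duality and the forward-backward convergence theorem [7]; see also Tseng [15]. The iteration is also an instance of Byrne's CQ algorithm [2]. For TV without the wavelet term, Duval, Aujol & Vese [8] give a direct convergence analysis. The standard pattern in this subject is to show that a solution exists, sum an inequality along the iterates, identify a cluster point as a solution, and then restart the estimate from that point.

In this article we replace the first three of these steps by a single choice: in the closure of the orbit, take the point that the iteration moves least. If it moved at all, it would keep moving by the same vector and would leave every bounded set.

The ingredients are classical. Minimising the displacement over a compact set is the usual proof of Edelstein's theorem [9] for maps that shorten every distance. The equality case in the nonexpansiveness of projections goes back to Cheney & Goldstein [5]. The property in our Definition 2.2 is known as strict nonexpansiveness; see Censor & Reem [3, Section 4] for this usage. Its sequential form is the strong nonexpansiveness of Bruck & Reich [1], whose convergence theory Fornasier & Schönlieb [11] applied to a related iteration for TV and $L_1$ problems. We claim no new convergence statement. Our contribution is the short proof obtained by combining these ideas.

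Section 2 contains the complete proof, and uses none of the results just cited. Section 3 treats MR reconstruction, Section 4 compares the argument with earlier ones, and Section 5 concludes.

## 2. Convergence of the Dual Iteration for Hybrid TV and $L_1$ Problems

We begin with notation. Let $X=\mathbb R^{m\times n}$ and $Y=X\times X$ carry their Euclidean inner products and norms. Let $\nabla:X\to Y$ be the forward difference gradient, with differences across the boundary either set to zero or taken periodically, and put $\operatorname{div}=-\nabla^T$. Each pixel occurs at most four times in the differences, and $(a-b)^2\le2a^2+2b^2$, so

$$\|\nabla f\|^2\le8\|f\|^2. \tag{2.1}$$

Introduce the compact convex set $A=\{p\in Y:|p_{i,j}|\le1\text{ for all }i,j\}$, where $|\cdot|$ is the length in $\mathbb R^2$, and the function

$$J(f,p)=\tfrac12\|f-g\|^2+\lambda_1\langle f,\operatorname{div}p\rangle+\lambda_2\|Wf\|_1 .$$

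Since $\mathrm{TV}(f)=\sum_{i,j}|(\nabla f)_{i,j}|$, the Cauchy-Schwarz inequality at each pixel gives $Q(f)=\max_{p\in A}J(f,p)$. A pair $(f,p)\in X\times A$ is a *saddle point* if $f$ minimises $J(\cdot,p)$ over $X$ and $p$ maximises $J(f,\cdot)$ over $A$.

**Definition 2.1.** For a proper closed convex function $\varphi$ on a Euclidean space, $\operatorname{prox}_\varphi(x)$ is the unique minimiser of $\frac12\|\cdot-x\|^2+\varphi$.

The soft-thresholding operator $S_\lambda$ corresponds to $\varphi=\lambda\|\cdot\|_1$. The projection $P_A$ corresponds to the function equal to $0$ on $A$ and $+\infty$ elsewhere.

We recall two standard facts [13] with their proofs. First, for $\varphi(a)<\infty$,

$$a=\operatorname{prox}_\varphi(x)\iff\langle x-a,z-a\rangle\le\varphi(z)-\varphi(a)\quad\text{for all }z. \tag{2.2}$$

For necessity, compare $a$ with $a+t(z-a)$, use the convexity of $\varphi$, divide by $t$ and let $t\downarrow0$. For sufficiency, expand $\|z-x\|^2$ about $a$.

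Second, let $a=\operatorname{prox}_\varphi(x)$ and $b=\operatorname{prox}_\varphi(y)$. Adding (2.2) for $a$ with $z=b$ to (2.2) for $b$ with $z=a$ gives

$$\|a-b\|^2\le\langle a-b,x-y\rangle, \tag{2.3}$$

or equivalently

$$\|a-b\|^2+\|(a-b)-(x-y)\|^2\le\|x-y\|^2. \tag{2.4}$$

Now fix $\tau>0$, and for $p\in Y$ define

$$R(p)=W^TS_{\lambda_2}\big(W(g-\lambda_1\operatorname{div}p)\big),\qquad G(p)=p-\tau\lambda_1\nabla R(p),\qquad T(p)=P_A(G(p)).$$

Because $W$ is orthogonal,

$$R(p)=\operatorname{prox}_{\lambda_2\|W\cdot\|_1}(g-\lambda_1\operatorname{div}p). \tag{2.5}$$

In particular, $R$ is continuous by (2.4). The first statement below is the characterisation in [10, Theorem 2.1].

**Theorem 2.1.** *A pair $(f,p)\in X\times A$ is a saddle point of $J$ exactly when $f=R(p)$ and $p=T(p)$. In that case $f$ is the unique minimiser of (1.1).*

*Proof.* Completing the square and using (2.5) shows that $R(p)$ is the unique minimiser of $J(\cdot,p)$. Next, $p$ maximises $J(f,\cdot)$ over $A$ exactly when $\langle\nabla f,q-p\rangle\ge0$ for all $q\in A$. By (2.2), this means $p=P_A(p-\tau\lambda_1\nabla f)$. Finally, at a saddle point we have $Q(f)=J(f,p)<J(h,p)\le Q(h)$ for every $h\ne f$. $\square$

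### 2.1. The Dual Iteration

The method of Ref. [10] starts from any $p^{(0)}\in Y$ and sets

$$f^{(k+1)}=R(p^{(k)}),\qquad p^{(k+1)}=P_A\big(p^{(k)}-\tau\lambda_1\nabla f^{(k+1)}\big)=T(p^{(k)}). \tag{2.6}$$

Its convergence rests on the following property.

**Definition 2.2.** A map $U$ of a finite-dimensional Euclidean space into itself is *strictly nonexpansive* if, for all $x$ and $y$,

$$\|U(x)-U(y)\|<\|x-y\|\qquad\text{or}\qquad U(x)-U(y)=x-y .$$

Such a map never increases distances, so it is continuous.

**Lemma 2.1.** *Every bounded orbit $x^{(k+1)}=U(x^{(k)})$ of a strictly nonexpansive map converges to a fixed point.*

*Proof.* The closure $\Omega$ of the orbit is compact, and $U(\Omega)\subset\Omega$ by continuity. Choose $x\in\Omega$ minimising $\|U(x)-x\|$, and put $v=U(x)-x$. Since $U(x)\in\Omega$, the inequality $\|U(U(x))-U(x)\|<\|U(x)-x\|$ is impossible. Hence $U(U(x))-U(x)=v$, so $x+v$ is again a minimiser and has the same displacement $v$.

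By induction, $x+jv\in\Omega$ for every integer $j\ge0$. As $\Omega$ is bounded, $v=0$, that is, $U(x)=x$. The distances $\|x^{(k)}-x\|$ are therefore nonincreasing, and their infimum is zero because $x\in\Omega$. $\square$

One expansion of a square shows that the lemma applies to $T$.

**Theorem 2.2.** *For all $p,q\in Y$,*

$$\|T(p)-T(q)\|^2\le\|G(p)-G(q)\|^2\le\|p-q\|^2-2\tau(1-4\tau\lambda_1^2)\|R(p)-R(q)\|^2. \tag{2.7}$$

*If $0<\tau<1/(4\lambda_1^2)$, then $T$ is strictly nonexpansive.*

*Proof.* The first inequality follows from (2.4) for $P_A$. Put $d=p-q$ and $e=R(p)-R(q)$. By (2.3) and (2.5),

$$\|e\|^2\le\langle e,-\lambda_1\operatorname{div}d\rangle=\lambda_1\langle\nabla e,d\rangle .$$

Together with (2.1), this gives the second inequality:

$$\|d-\tau\lambda_1\nabla e\|^2=\|d\|^2-2\tau\lambda_1\langle\nabla e,d\rangle+\tau^2\lambda_1^2\|\nabla e\|^2\le\|d\|^2-(2\tau-8\tau^2\lambda_1^2)\|e\|^2 .$$

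Now let $0<\tau<1/(4\lambda_1^2)$, and suppose that $\|T(p)-T(q)\|\ge\|d\|$. Then (2.7) forces $e=0$ and $\|T(p)-T(q)\|=\|d\|$. Thus $G(p)-G(q)=d$, and (2.4) for $P_A$ yields $T(p)-T(q)=d$. $\square$

The computation behind (2.7) is the one in Ref. [10], carried out for two arbitrary points. For a saddle point $(f^*,p^*)$, the choice $p=p^{(k)}$, $q=p^*$ recovers the estimate (2.14) stated there:

$$\|p^{(k+1)}-p^*\|^2\le\|p^{(k)}-p^*\|^2-2\tau(1-4\tau\lambda_1^2)\|f^{(k+1)}-f^*\|^2 .$$

The main theorem now follows.

**Theorem 2.3.** *Let $W$ be orthogonal, $\lambda_1>0$, $\lambda_2\ge0$ and $0<\tau<1/(4\lambda_1^2)$. For every $g\in X$ and $p^{(0)}\in Y$, the sequence $(f^{(k)},p^{(k)})$ defined by (2.6) has a limit $(f^\dagger,p^\dagger)$. This limit is a saddle point of $J$, and $f^\dagger$ is the unique minimiser of (1.1).*

*Proof.* For $k\ge1$ the points $p^{(k)}$ lie in the bounded set $A$. By Theorem 2.2 and Lemma 2.1, they converge to a point $p^\dagger=T(p^\dagger)\in A$. By continuity, $f^{(k+1)}=R(p^{(k)})$ converges to $f^\dagger=R(p^\dagger)$. Theorem 2.1 completes the proof. $\square$

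## 3. MR Image Reconstruction

As printed, Theorem 2.3 of Ref. [10] refers to a minimiser of the MR problem numbered (3.1) there. The iteration (2.6) involves neither the MR data nor the sampling matrix, so the intended problem is their (1.3), which is our (1.1). The MR problem is solved in Ref. [10] by an outer iteration. For completeness, we show that Lemma 2.1 covers that iteration too.

Let $F$ be the unitary discrete Fourier transform and $P$ a sampling matrix with $PP^T=I$. Put $K=PF$, so that $\|K\|\le1$. We regard complex data spaces as real Euclidean spaces and write $T$ in superscript for the corresponding adjoint; in particular, $F^TF=I$ on $X$. With $\psi=\lambda_1\mathrm{TV}+\lambda_2\|W\cdot\|_1$ and measured data $b$, the problem is

$$\min_{f\in X}\ Q_0(f)\equiv\tfrac12\|Kf-b\|^2+\psi(f). \tag{3.1}$$

For $\alpha>0$ and $\gamma=1/(1+\alpha)$, the outer iteration of Ref. [10] is

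$$u^{(k)}=(P^TP+\alpha I)^{-1}\big(P^Tb+\alpha Ff^{(k-1)}\big),\qquad f^{(k)}=\operatorname{prox}_{\gamma\psi}\big(F^Tu^{(k)}\big). \tag{3.2}$$

Its second step is an instance of (1.1) with weights $\gamma\lambda_1$ and $\gamma\lambda_2$, and we assume that this step is evaluated exactly. The following is a special case of forward-backward convergence [7].

**Theorem 3.1.** *Let $W$ be orthogonal and $\lambda_1,\lambda_2,\alpha>0$. For every $f^{(0)}\in X$, the exact iterates $f^{(k)}$ in (3.2) converge to a minimiser of (3.1).*

*Proof.* Multiplication by $P^TP+\alpha I$ verifies that $u^{(k)}=Ff^{(k-1)}+\gamma P^T(b-Kf^{(k-1)})$. Hence $f^{(k)}=U(f^{(k-1)})$, where

$$U(f)=\operatorname{prox}_{\gamma\psi}\big(f-\gamma K^T(Kf-b)\big).$$

For $d=f-h$, inequality (2.4) and $\|K\|\le1$ give

$$\|U(f)-U(h)\|^2\le\|d-\gamma K^TKd\|^2\le\|d\|^2-\gamma(2-\gamma)\|Kd\|^2 .$$

If $\|U(f)-U(h)\|\ge\|d\|$, then $Kd=0$, and (2.4) gives $U(f)-U(h)=d$. So $U$ is strictly nonexpansive.

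By (2.2), $U(f)=f$ exactly when

$$\langle Kf-b,K(z-f)\rangle+\psi(z)-\psi(f)\ge0\quad\text{for all }z\in X.$$

By the argument used for (2.2), this holds exactly when $f$ minimises $Q_0$. Since $\lambda_2>0$, the continuous function $Q_0$ is coercive and has a minimiser. The distance from $f^{(k)}$ to this fixed point is nonincreasing, so the orbit is bounded and Lemma 2.1 applies. $\square$

## 4. Comparison with Earlier Proofs

The proof in Ref. [6] passes through Fenchel duality, the differentiability of the Moreau envelope and the forward-backward theorem. Those tools serve a much more general problem. A fairer benchmark is the shortest direct proof that we can extract from the splitting and projection literature [2, 6, 7, 15]. It uses the characterisation in Theorem 2.1 and an estimate such as (2.7), as we do. The remaining work compares as follows.

| Step | Standard direct proof | Present proof |
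|---|---|---|
| A fixed point exists | Proved first, by duality, Brouwer's theorem or minimising a dual objective | Obtained as a conclusion |
| A residual tends to zero | Sum a quantitative estimate along the iterates | Not needed |
| The orbit closure contains a fixed point | Extract a subsequence and pass to the limit in the residual | Take a point of least displacement |
| The whole sequence converges | Distances to that point do not increase | The same |

The first step of the standard proof can be avoided by proving a descent inequality for the dual objective, but that requires an additional function and an additional estimate. The theory of Bruck & Reich [1] also gives the conclusion of Lemma 2.1 for strongly nonexpansive maps, through a fixed point theorem and an analysis of the asymptotic behaviour of the iterates. Our proof of the lemma uses only that a continuous function attains its minimum on a compact set, and that a bounded set contains no infinite nonconstant arithmetic progression.

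The shorter argument gives no rate of convergence, and it does not treat infinite-dimensional spaces, variable stepsizes or inexact steps. None of these is part of the theorem in Ref. [10].

## 5. Conclusion

We have proved the convergence theorem of Fang, Huo & Wen for an orthogonal wavelet transform, every starting point and every stepsize $0<\tau<1/(4\lambda_1^2)$. Once their basic estimate is written for two arbitrary points, its equality case is enough to finish the proof. A point of least displacement then supplies both the existence of a saddle point and the limit of the iterates. The same lemma gives convergence of the outer MR iteration when $\lambda_2>0$ and its proximity steps are exact.
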